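\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Tight Machine Bounds for UCaC-based Stochastic Bin Packing:\\
A Cost-Sharing Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many machines are used when containers with random
resource usage are placed so as to minimize \emph{Used Capacity at Confidence}
(UCaC). Yan et al.\ (KDD 2022) introduced this objective and proved that, on an
empty cluster, a minimizer uses at most $\frac83N^*$ machines, where $N^*$ is the
least possible number. We determine the exact worst case. First, we show that
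every minimizer is a First-Fit packing of a deterministic instance that fits in
$N^*$ bins, and that every First-Fit packing is a minimizer for suitable means
and variances. Second, combining this with the analysis of First-Fit by D\'osa
and Sgall, we replace $\frac83N^*$ by $\lfloor1.7N^*\rfloor$, which is attained
for every $N^*$. Third, we treat clusters with $n$ initially nonempty machines,
which the earlier bound does not cover. For $n\ge N^*/2$ the worst case is
exactly $\lfloor(3N^*+n-1)/2\rfloor$, and for smaller $n$ it is below
$1.7N^*+0.1n+1$. The results hold for every continuous, increasing, strictly
concave safety margin, including the Gaussian square root.
\end{abstract}

\section{Introduction}

A cloud platform saves hardware by letting several containers share a machine.
Their usage is random, so each machine needs a safety margin above its mean load.
For independent Gaussian usage the margin is proportional to the square root of
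the total variance, and pooling containers makes it cheaper. Placing containers
under this constraint is the \emph{Stochastic Bin Packing Problem}
(SBPP)~\cite{breitgand,cohen}.

The classical objective is the number of used machines. It cannot distinguish
between placements when the whole batch fits on machines that are already
running. Yan et al.~\cite{yan} therefore proposed to minimize UCaC, the sum over
all machines of mean load plus safety margin. To justify the change of objective,
they proved that on an empty cluster the number $N$ of machines used by a UCaC
minimizer satisfies $N\le\frac83N^*$ \cite[Theorem~5]{yan}.

A factor of $2$ is easy to obtain. Any two machines of such a minimizer have
total UCaC above the capacity, as they would otherwise be merged, while the UCaC
of the cluster is at most $N^*$ times the capacity. The obstacle to going further
is that a container has no fixed size: the capacity it consumes depends on its
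neighbors. We show that one can nevertheless choose a single size for each
container that is valid both in the minimizer and in a placement on $N^*$
machines. The contributions are as follows (see Table~\ref{tab:results}).

$\bullet$ \emph{An equivalence with First-Fit.} UCaC minimization has exactly the
worst-case machine count of deterministic First-Fit
(Theorems~\ref{th:reduction} and~\ref{th:realization}). Nonempty machines
correspond to items that may not share a bin.

$\bullet$ \emph{The exact bound for empty clusters.} We prove
$N\le\lfloor1.7N^*\rfloor$, with equality possible for every $N^*$
(Theorem~\ref{th:empty}). We also give the exact bound for small containers
(Theorem~\ref{th:small}).

$\bullet$ \emph{Bounds for nonempty clusters.} This is the setting for which UCaC
was designed. We find the exact worst case when at least $N^*/2$ machines are
initially nonempty (Theorem~\ref{th:many}), and determine it within $0.04N^*+2$
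otherwise (Theorem~\ref{th:few}).

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Setting & Bound in \cite{yan} & This paper & Tightness\\
\midrule
$n=0$ & $\frac83N^*$ & $\lfloor1.7N^*\rfloor$ & exact\\[2pt]
$n=0$, container UCaC $\le1/m$ & $\frac83N^*$ & $N^*+\lceil(N^*-1)/m\rceil$ & exact\\[2pt]
$0<n<N^*/2$ & none & $\lceil1.7N^*+0.1n\rceil$ & within $0.04N^*+2$\\[2pt]
$N^*/2\le n\le N^*$ & none & $\lfloor(3N^*+n-1)/2\rfloor$ & exact\\
\bottomrule
\end{tabular}
\caption{Machines used by a UCaC minimizer. The capacity is $1$, $n$ machines are
initially nonempty, and $m\ge2$ is an integer.}
\label{tab:results}
\end{table}

\section{Preliminaries}

\subsection{Chance Constraints and UCaC}

We scale the machine capacity to $1$. Container $j$ has mean $\mu_j\ge0$ and
variance $b_j>0$. For a vector $z$ and a set $S$, write
$z(S)=\sum_{j\in S}z_j$. The UCaC of a machine that hosts $S$ is
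\[
  U(S)=\mu(S)+\varphi\bigl(b(S)\bigr),
\]
where $\varphi:[0,\infty)\to[0,\infty)$ is continuous, increasing and strictly
concave, and $\varphi(0)=0$. The model of~\cite{yan} is
$\varphi(x)=D(\alpha)\sqrt x$ with $D(\alpha)>0$. For independent Gaussian usage
and $D(\alpha)=\Phi^{-1}(\alpha)$, $\frac12<\alpha<1$, the condition $U(S)\le1$
says that the capacity is respected with probability at least $\alpha$. All upper
and lower bounds below hold for each fixed $\varphi$.

Positive variances are also assumed in the proofs of~\cite{yan}. Some such
assumption is necessary, since every placement minimizes UCaC when all variances
vanish.

Strict concavity gives
\begin{equation}\label{eq:concave}
  0<\varphi(x'+h)-\varphi(x')<\varphi(x+h)-\varphi(x)
  \qquad(0\le x<x',\ h>0).
\end{equation}
In particular, for $j\notin S$ the marginal $U(S\cup\{j\})-U(S)$ is positive, and
it does not increase when $S$ grows.

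\subsection{The SBPP on Empty and Nonempty Machines}

Suppose that $n$ machines already host containers, which cannot be moved. We
merge the contents of each such machine into one \emph{resident} by adding their
means and their variances. The requested containers are called \emph{free}. The
set $J\ne\emptyset$ of \emph{items} consists of the residents and the free
containers, and we assume $U(\{j\})\le1$ for all $j\in J$.

\begin{definition}
A set $S\subseteq J$ is \emph{feasible} if $U(S)\le1$ and $S$ contains at most one
resident. A \emph{placement} is a partition of $J$ into nonempty feasible sets. A
\emph{UCaC minimizer} is a placement $P=\{P_1,\dots,P_N\}$ that minimizes
$\sum_iU(P_i)$. The least number of sets in a placement is $N^*$.
\end{definition}

This is the formulation of \cite[Section~4.2]{yan}: a set with a resident runs on
that resident's machine, and every other set takes an empty machine. Both $N$ and
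$N^*$ count the initially nonempty machines, so $n\le N^*$. Subsets of feasible
sets are feasible.

\begin{remark}
We allow unlimited empty machines, but the upper bounds also hold for a finite
cluster. If the cluster is no larger than the bound, there is nothing to prove.
If it is larger, then every unrestricted minimizer fits in it, so the restricted
and unrestricted minimizers coincide.
\end{remark}

\subsection{First-Fit}

A deterministic instance is a list of items with sizes $s_j\in(0,1]$, some of
which are marked as residents. A bin $S$ is \emph{valid} if $s(S)\le1$ and it
contains at most one resident. The \emph{optimum} is the least number of valid
bins that hold all items. \emph{First-Fit} puts each item in the earliest bin
that remains valid, and opens a bin if there is none. The list is only a tool of
the analysis, and residents may appear anywhere in it.

We use the following published result. The upper bound is from~\cite{ds13}, and
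the lower bound for every $k$ is from~\cite{ds14}; see also the
survey~\cite{sgall}.

\begin{theorem}[D\'osa and Sgall]\label{th:ds}
On a list without residents whose optimum is $k$, First-Fit uses at most
$\lfloor1.7k\rfloor$ bins. For every $k\ge1$, it uses exactly
$\lfloor1.7k\rfloor$ bins on some such list.
\end{theorem}

\section{Modeling UCaC Minimizers as First-Fit Packings}

\subsection{From UCaC to First-Fit}

\begin{theorem}[Reduction]\label{th:reduction}
Let $P$ be a UCaC minimizer and let $Q$ be any placement. There are sizes
$0<s_j\le U(\{j\})$ and an ordering of $J$ such that First-Fit produces $P$ and
every set of $Q$ is a valid bin.
\end{theorem}

We obtain the sizes by dividing the UCaC of each machine of $P$ among its items.
The division is allowed to depend on $Q$.

\begin{proposition}[Compatible Shares]\label{prop:shares}
Let $P=\{P_1,\dots,P_N\}$ be a UCaC minimizer and $Q=\{Q_1,\dots,Q_k\}$ a
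placement. There is $s\in\mathbb R^J$ such that
\begin{enumerate}
\item[(i)] $s(P_i)=U(P_i)$ for all $i$;
\item[(ii)] $U(P_i)-U(P_i\setminus\{j\})\le s_j\le U(\{j\})$ for all $i$ and all
$j\in P_i$;
\item[(iii)] $s(Q_l)\le U(Q_l)$ for all $l$.
\end{enumerate}
\end{proposition}

\begin{proof}
For an ordering $\pi$ of $J$ and $j\in P_i$, let
$s^\pi_j=U(S\cup\{j\})-U(S)$, where $S$ is the set of items of $P_i$ that precede
$j$. The vector $s^\pi$ satisfies (i) by telescoping and (ii)
by~\eqref{eq:concave}. Hence so does every vector in the convex hull $K$ of the
vectors $s^\pi$.

Suppose that no $s\in K$ satisfies (iii). Then the compact convex set
$\{(s(Q_1),\dots,s(Q_k)):s\in K\}$ is disjoint from the closed convex set
$\{z\in\mathbb R^k:z_l\le U(Q_l)\text{ for all }l\}$. Strict separation gives a
vector $y$ with
\begin{equation}\label{eq:separate}
  \sum_ly_l\,s(Q_l)>\sum_ly_l\,U(Q_l)\qquad\text{for all }s\in K,
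\end{equation}
where $y\ge0$ because the second set is unbounded below in each coordinate.
Renumber so that $y_1\ge\dots\ge y_k$, and put $y_{k+1}=0$ and
$T_t=Q_1\cup\dots\cup Q_t$.

The sets $Q_1,\dots,Q_t$ and the nonempty sets among the $P_i\setminus T_t$ form
a placement. Its UCaC is at least that of $P$, so
\begin{equation}\label{eq:hybrid}
  \sum_{i=1}^N\bigl(U(P_i)-U(P_i\setminus T_t)\bigr)\le\sum_{l=1}^tU(Q_l).
\end{equation}
Let $\pi$ list the items of $Q_k$ first, then those of $Q_{k-1}$, and so on. Each
$T_t$ is a suffix of $\pi$, so the left side of~\eqref{eq:hybrid} equals
$s^\pi(T_t)$. Therefore
\[
  \sum_ly_l\,s^\pi(Q_l)=\sum_{t=1}^k(y_t-y_{t+1})\,s^\pi(T_t)
  \le\sum_{t=1}^k(y_t-y_{t+1})\sum_{l=1}^tU(Q_l)=\sum_ly_l\,U(Q_l),
\]
which contradicts~\eqref{eq:separate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:reduction}]
Take $s$ from Proposition~\ref{prop:shares}. By (ii), $0<s_j\le U(\{j\})$. By (i)
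and (iii), all sets of $P$ and of $Q$ are valid bins. Number the machines so that
$b(P_1)\ge\dots\ge b(P_N)$.

We claim that $P_i\cup\{j\}$ is not a valid bin when $j\in P_l$ and $i<l$. Since
$b(P_i)>b(P_l\setminus\{j\})$, inequality~\eqref{eq:concave} and (ii) give
\begin{equation}\label{eq:move}
  U(P_i\cup\{j\})-U(P_i)<U(P_l)-U(P_l\setminus\{j\})\le s_j .
\end{equation}
If the bin were valid, it would have at most one resident, and (i)
and~\eqref{eq:move} would give $U(P_i\cup\{j\})<s(P_i)+s_j\le1$. Moving $j$ to
$P_i$ would thus yield a placement. By~\eqref{eq:move} that placement would have
smaller UCaC than $P$, which proves the claim.

Now list the items of $P_1$, then those of $P_2$, and so on. Suppose that
First-Fit has built $P_1,\dots,P_{l-1}$. These bins reject every item of $P_l$,
and $P_l$ is valid, so the next bin is $P_l$. By induction, First-Fit
produces~$P$.
\end{proof}

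\subsection{From First-Fit to UCaC}

The converse shows that the reduction loses nothing.

\begin{theorem}[Realization]\label{th:realization}
For every list $s_1,\dots,s_M$, with or without residents, there are
$\mu_j,b_j>0$ with $U(\{j\})\le s_j$ such that the feasible sets are exactly the
valid bins and the First-Fit packing is the unique UCaC minimizer.
\end{theorem}

\begin{proof}
Choose $\eta\in(0,1)$ such that $(1-\eta)s(S)>1$ whenever $s(S)>1$, and set
$\mu_j=(1-\eta)s_j$. Choose $b_1>0$ with $\varphi(2b_1)\le\eta\min_js_j$. The
other variances will satisfy $0<b_{j+1}\le b_j/2$. Then
$(1-\eta)s(S)\le U(S)\le s(S)$ for every $S$, so the feasible sets are the valid
bins.

The sum of the means does not depend on the placement. Minimizing UCaC therefore
amounts to minimizing $R(P)=\sum_i\varphi(b(P_i))$. Let $F_j$ be the First-Fit
packing of the first $j$ items. We choose the variances inductively so that $F_j$
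is the unique minimizer of $R$ among placements of these items. This is trivial
for $j=1$.

Given $b_1,\dots,b_j$, let $\gamma>0$ be such that every other placement of the
first $j$ items has $R\ge R(F_j)+\gamma$. Choose $b_{j+1}\in(0,b_j/2]$ with
$\varphi(b_{j+1})<\gamma$. A placement of the first $j+1$ items that does not
extend $F_j$ has $R\ge R(F_j)+\gamma$. It is thus worse than $F_j$ with item $j+1$
on a machine of its own, so every minimizer extends $F_j$.

The bins of $F_j$, in the order of opening, have strictly decreasing variance.
Indeed, if item $a$ opens a bin, then every later bin has variance at most
$b_{a+1}+\dots+b_j<b_a$. An unopened bin has variance $0$.
By~\eqref{eq:concave}, the unique cheapest choice for item $j+1$ is the earliest
bin that accepts it, or an unopened bin if there is none. This gives $F_{j+1}$.
\end{proof}

\section{The Number of Used Machines}

In this section $N$ is the number of machines used by an arbitrary UCaC
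minimizer.

\subsection{Empty Clusters}

\begin{theorem}[Tight Bound on Empty Machines]\label{th:empty}
If $n=0$, then
\[
  N\le\Bigl\lfloor\frac{17}{10}N^*\Bigr\rfloor .
\]
For every $k\ge1$ there is an instance with $n=0$ and $N^*=k$ whose unique UCaC
minimizer attains this bound.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:reduction} with a placement $Q$ on $N^*$ machines. The
resulting list has optimum at most $N^*$, and First-Fit uses $N$ bins on it.
Theorem~\ref{th:ds} gives the bound. For tightness, apply
Theorem~\ref{th:realization} to the extremal lists of Theorem~\ref{th:ds}.
\end{proof}

For infinitely divisible containers, Yan et al.\ show that $N=N^*$
\cite[Theorem~4]{yan}. The next result is the counterpart for containers that are
small but indivisible.

\begin{theorem}[Small Containers]\label{th:small}
Let $m\ge2$ be an integer. If $n=0$ and $U(\{j\})\le1/m$ for all $j$, then
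\[
  N\le N^*+\Bigl\lceil\frac{N^*-1}{m}\Bigr\rceil .
\]
Equality is attained for every $m$ and every value of $N^*$.
\end{theorem}

The proof is in Appendix~\ref{app:small}.

\subsection{Nonempty Clusters}

With residents, Theorem~\ref{th:ds} no longer applies. Two lightly loaded
machines cannot be merged if both hold a resident, and the ratio can
exceed~$1.7$.

\begin{theorem}[Many Nonempty Machines]\label{th:many}
If $n\ge N^*/2$, then
\[
  N\le\Bigl\lfloor\frac{3N^*+n-1}{2}\Bigr\rfloor .
\]
For all integers $k\ge1$ and $k/2\le n\le k$, equality is attained by an instance
with $N^*=k$ and $n$ nonempty machines.
\end{theorem}

For example, suppose that the batch fits on the running machines, so that
$N^*=n$. Then a UCaC minimizer opens at most $n-1$ further machines, and it may
open that many.

\begin{theorem}[Few Nonempty Machines]\label{th:few}
If $n\le N^*/2$, then
\[
  N<\frac{17N^*+n}{10}+1 .
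\]
For all integers $k,n$ with $1\le n\le k/2$, there is an instance with $N^*=k$,
$n$ nonempty machines, and
$N\ge\max\{\lfloor1.7k\rfloor,\lfloor(3k+n-1)/2\rfloor\}$.
\end{theorem}

The two bounds in Theorem~\ref{th:few} differ by at most
$\min\{0.1n,\,0.2k-0.4n\}+2\le0.04k+2$. The proofs of Theorems~\ref{th:many}
and~\ref{th:few} are in Appendices~\ref{app:many} and~\ref{app:few}.

\section{Related Work}

\textbf{Stochastic bin packing.}
The closest work is that of Yan et al.~\cite{yan}, to whom the objective, the
model with nonempty machines and the bound $\frac83$ are due. For minimizing the
number of machines directly, Breitgand and Epstein~\cite{breitgand} gave an
offline $2$-approximation and an online $(2+\varepsilon)$-competitive algorithm.
Cohen et al.~\cite{cohen} obtained the factor $\frac83$ for a class of online
algorithms, $\frac94$ for First-Fit under the square-root constraint, and $2$
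offline. Those results concern efficient algorithms. Ours concern exact
minimizers of UCaC, and we make no claim about the time needed to find one.
Concave bin costs with an additive capacity constraint are studied
in~\cite{anily,el}, where the aim is to approximate the cost.

\textbf{First-Fit and selfish bin packing.}
The asymptotic ratio $1.7$ of First-Fit goes back to Johnson et
al.~\cite{johnson}, as do examples built from slightly perturbed equal sizes.
The weights in Appendix~\ref{app:few} adapt the method of~\cite{ds13,sgall}, in
which a bonus is amortized between consecutive bins. Here they depend on the
instance and include a term for residents. The absolute bound for First-Fit on
small items was determined by D\'osa~\cite{dosa}. We reprove the deterministic
statement that we need for Theorem~\ref{th:small} and claim only its transfer to
UCaC. D\'osa and Epstein~\cite{de}, extending earlier arguments cited there,
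showed that equilibria of weighted selfish bin packing are First-Fit packings,
and they used geometrically decreasing weights for a matching lower bound. Our
ordering of machines and our decreasing variances follow these ideas. In their
model the sizes are given and additive, whereas here they have to be constructed.

\textbf{Cost sharing.}
The marginal vectors $s^\pi$ are due to Edmonds~\cite{edmonds} and
Shapley~\cite{shapley}, and the separation step in
Proposition~\ref{prop:shares} is of the same kind as Frank's discrete separation
theorem~\cite{frank}. The observation made here is that UCaC optimality supplies
exactly the inequalities~\eqref{eq:hybrid} that this step requires.

\section{Conclusions}

In the worst case, minimizing UCaC uses exactly as many machines as First-Fit
does in deterministic bin packing. On empty clusters this lowers the guarantee
from $\frac83N^*$ to the best possible $\lfloor1.7N^*\rfloor$. The worst case is
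also determined exactly when at least $N^*/2$ machines are initially nonempty.
Its exact value for $1<n<N^*/2$ remains open. Our extremal instances use many
services with very different variances, so better bounds may hold when the number
of services or the spread of the variances is limited.

\begin{thebibliography}{99}

\bibitem{anily}
S.~Anily, J.~Bramel, and D.~Simchi-Levi.
Worst-case analysis of heuristics for the bin packing problem with general cost
structures. \emph{Operations Research} 42(2), 1994.

\bibitem{breitgand}
D.~Breitgand and A.~Epstein.
Improving consolidation of virtual machines with risk-aware bandwidth
oversubscription in compute clouds. In \emph{INFOCOM}, 2012.

\bibitem{cohen}
M.~C. Cohen, P.~W. Keller, V.~Mirrokni, and M.~Zadimoghaddam.
Overcommitment in cloud services: Bin packing with chance constraints.
\emph{Management Science} 65(7), 2019. arXiv:1705.09335.

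\bibitem{dosa}
G.~D\'osa.
The tight absolute bound of First Fit in the parameterized case.
\emph{Theoretical Computer Science} 596, 2015.

\bibitem{de}
G.~D\'osa and L.~Epstein.
Generalized selfish bin packing. arXiv:1202.4080, 2012.

\bibitem{ds13}
G.~D\'osa and J.~Sgall.
First Fit bin packing: A tight analysis. In \emph{STACS}, pages 538--549, 2013.

\bibitem{ds14}
G.~D\'osa and J.~Sgall.
Optimal analysis of Best Fit bin packing. In \emph{ICALP}, 2014.

\bibitem{edmonds}
J.~Edmonds.
Submodular functions, matroids, and certain polyhedra.
In \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970.

\bibitem{el}
L.~Epstein and A.~Levin.
Bin packing with general cost structures.
\emph{Mathematical Programming} 132, 2012. arXiv:0906.5051.

\bibitem{frank}
A.~Frank.
An algorithm for submodular functions on graphs.
\emph{Annals of Discrete Mathematics} 16, 1982.

\bibitem{johnson}
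D.~S. Johnson, A.~Demers, J.~D. Ullman, M.~R. Garey, and R.~L. Graham.
Worst-case performance bounds for simple one-dimensional packing algorithms.
\emph{SIAM Journal on Computing} 3(4), 1974.

\bibitem{sgall}
J.~Sgall.
Online bin packing: Old algorithms and new results.
In \emph{Computability in Europe}, 2014.

\bibitem{shapley}
L.~S. Shapley.
Cores of convex games. \emph{International Journal of Game Theory} 1, 1971.

\bibitem{yan}
J.~Yan, Y.~Lu, L.~Chen, S.~Qin, Y.~Fang, Q.~Lin, T.~Moscibroda, S.~Rajmohan, and
D.~Zhang.
Solving the batch stochastic bin packing problem in cloud: A chance-constrained
optimization approach. In \emph{KDD}, 2022. arXiv:2207.11122.

\end{thebibliography}

\appendix

\section{Details of First-Fit with Residents}\label{app:ff}

By Theorem~\ref{th:reduction}, each remaining upper bound reduces to a
deterministic statement. We are given a First-Fit packing with $N$ bins and $n$
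residents, and a packing $Q$ of the same items into $k=N^*$ valid bins. In
particular, the total size is at most $k$. By Theorem~\ref{th:realization}, each
lower bound follows from a suitable list.

\subsection{Structure of the packing}

A First-Fit bin $B$ has \emph{level} $L(B)=s(B)$ and \emph{gap} $d(B)=1-L(B)$. It
is \emph{old} if it contains a resident and \emph{new} otherwise. It is
\emph{single} if it contains one item and \emph{multiple} otherwise. ``Earlier''
and ``later'' refer to the order in which First-Fit opens the bins. The First-Fit
rule implies:
\begin{equation}\label{eq:ff}
\text{if $j$ is in a later bin than $B$, and $j$ is free or $B$ is new, then }
s_j>d(B).
\end{equation}

\begin{lemma}\label{lem:groups}
The following hold in a First-Fit packing.
\begin{enumerate}
\item[(a)] Two bins have total level above $1$ if at least one is new or both are
multiple.
\item[(b)] Three multiple bins have total level above $2$ if at least one is new.
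\item[(c)] If at least one of two multiple bins is new, then one of the two has
level above $\frac23$.
\item[(d)] No bin of $Q$ contains the items of two single bins. Hence there are
at most $k$ single bins.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Either the earlier bin is new or the later one contains a free item.
Apply~\eqref{eq:ff}.

(b) It suffices to find two distinct items in the latest bin that exceed the
respective gaps of the other two bins. If the latest bin is new, any two of its
items do. Otherwise one of the earlier bins is new. Use the resident for that bin
and a free item for the other.

(c) By~\eqref{eq:ff}, every item of the later bin exceeds the gap of the earlier
one. So either that gap is below $\frac13$, or the later bin has level above
$\frac23$.

(d) If both single bins are old, both items are residents. Otherwise use (a).
\end{proof}

\subsection{A family of lists}

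\begin{proposition}\label{prop:lists}
Let $m\ge2$ and $1\le n\le k$ be integers, and let
$q=\lfloor((m+1)k-n-1)/m\rfloor$. There is a list with $n$ residents, sizes at
most $1/m$ and optimum $k$ on which First-Fit uses $q+n$ bins.
\end{proposition}

\begin{proof}
Put $u=1/(m+1)$ and $\varepsilon_i=m^{-2i-2}$. For $i=1,\dots,q$, block $i$ of the
list consists of one free item of size $x_i=u+m\varepsilon_i$ and $m-1$ free
items of size $y_i=u-\varepsilon_i$. The list ends with $n$ residents of size
$u$. All sizes lie in $(0,1/m]$.

A bin that holds block $i$ has gap $u-\varepsilon_i$, and every later item is
larger. So First-Fit uses one bin for each block and one for each resident.

To pack the list into $k$ bins, give bin $1$ a total of $m$ slots and each other
bin $m+1$ slots. There are $(m+1)k-1\ge mq+n$ slots, enough for all items. Note
that $q\ge k-1$. Put $x_t$ in bin $t$ for $t\le\min\{k,q\}$, and put one copy of
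$y_{t-1}$ in bin $t$ for $2\le t\le k$. Each bin still has an unused slot, so the
residents can go to distinct bins. Put the remaining items in arbitrary unused
slots. Bin $1$ has at most $m$ items and is valid. For $t\ge2$, bin $t$ holds
$y_{t-1}$ and at most $m$ further items, each of size at most $u+m\varepsilon_t$.
Its level is at most $1-\varepsilon_{t-1}+m^2\varepsilon_t=1$.

Finally, the total size is at least $(mq+n)u\ge((m+1)k-m)u>k-1$, so the optimum
is exactly~$k$.
\end{proof}

\section{Proof of Theorem~\ref{th:small}}\label{app:small}

The sizes given by Theorem~\ref{th:reduction} are at most $1/m$. We may assume
$N\ge2$. Every bin except the last has gap below $1/m$, and therefore at least
$m$ items.

Any group of at most $m+1$ of these bins has total gap below $1$. For at most $m$
bins this is immediate. For $m+1$ bins, $m$ distinct items of the latest bin
exceed the respective gaps of the other $m$ bins, which gives the claim. The last
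two bins also have total gap below $1$, by Lemma~\ref{lem:groups}(a).

Divide the first $N-2$ bins into $\lceil(N-2)/(m+1)\rceil$ such groups. The total
gap of all bins is at least $N-k$, so $N-k<1+\lceil(N-2)/(m+1)\rceil$. By
integrality,
\[
  N-k\le\Bigl\lceil\frac{N-2}{m+1}\Bigr\rceil\le\frac{N+m-2}{m+1}.
\]
Rearranging gives $N\le k+\lfloor(k+m-2)/m\rfloor=k+\lceil(k-1)/m\rceil$.

For tightness, use Proposition~\ref{prop:lists} with $n=1$. A lone resident
imposes no restriction and may be regarded as free. The number of First-Fit bins
is $q+1=k+\lfloor(k+m-2)/m\rfloor$. Theorem~\ref{th:realization} preserves the
bound $1/m$ on individual items. \qed

\section{Proof of Theorem~\ref{th:many}}\label{app:many}

Tightness follows from Proposition~\ref{prop:lists} with $m=2$, since then
$q+n=\lfloor(3k+n-1)/2\rfloor$.

For the upper bound, let $k/2\le n\le k$ and suppose that $2N\ge3k+n$. We find
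disjoint pairs and triples of bins, as in Lemma~\ref{lem:groups}(a) and (b), such
that the number of pairs plus twice the number of triples is at least $k$. The
total size then exceeds $k$, a contradiction.

Let there be $a$ old single bins, $o$ old multiple bins, $c$ new single bins and
$e$ new multiple bins. Then
\[
  a+o=n,\qquad a+c\le k,\qquad n+2(c+e)\ge3k,
\]
where the second relation is Lemma~\ref{lem:groups}(d). In particular,
$c+e\ge k\ge a$.

Pair each old single bin with a new bin, using new single bins first. This gives
$a$ pairs. There remain the $o$ old multiple bins, $c'=\max\{c-a,0\}$ new single
bins and $e'=c+e-a-c'$ new multiple bins. With $k'=k-a$, we have
\begin{equation}\label{eq:counts}
  o+2c'+2e'\ge3k',\qquad c'\le k',\qquad c'\le2o .
\end{equation}
The last inequality holds because $c-a\le k-2a\le2n-2a=2o$.

Let $h=o+c'+e'$ and $t=\min\{e',\lfloor(o+e')/3\rfloor\}$. Form $t$ disjoint
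triples of remaining multiple bins, each containing a new bin. Any two of the
other remaining bins satisfy Lemma~\ref{lem:groups}(a), so they yield
$\lfloor(h-3t)/2\rfloor$ pairs. As
$2t+\lfloor(h-3t)/2\rfloor=\lfloor(h+t)/2\rfloor$, it suffices to show that
$h+t\ge2k'$.

If $t=e'$, then~\eqref{eq:counts} gives $h+t=o+c'+2e'\ge3k'-c'\ge2k'$. Otherwise
$t=\lfloor(o+e')/3\rfloor$, and~\eqref{eq:counts} gives
\[
  3h+(o+e')=4o+3c'+4e'\ge2o+4c'+4e'\ge6k'.
\]
Dividing by $3$ and rounding down yields $h+t\ge2k'$. \qed

\section{Proof of Theorem~\ref{th:few}}\label{app:few}

\subsection{The lower bound}

Proposition~\ref{prop:lists} with $m=2$ gives $\lfloor(3k+n-1)/2\rfloor$ bins.
For the other term, take an extremal list from Theorem~\ref{th:ds} and multiply
its sizes by $1-\eta$, with $\eta>0$ so small that the valid bins do not change.
Append $n$ residents of size $\eta$. Each optimal bin has room for one resident,
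so the optimum remains $k$, and First-Fit uses at least $\lfloor1.7k\rfloor$
bins.

\subsection{The upper bound}

Let $n\le k/2$. If there is at most one multiple bin, then $N\le k+1$ by
Lemma~\ref{lem:groups}(d), and we are done. Assume that there are at least two.

\paragraph{Step 1: the lowest bin.}
Let $Z$ be a bin of least level, and put $\lambda=\min\{L(Z),\frac12\}$. Suppose
first that $\lambda\le\frac13$. If $Z$ is old, Lemma~\ref{lem:groups}(a) gives
\[
  k\ge n\lambda+(N-n)(1-\lambda)=n+(N-2n)(1-\lambda).
\]
Hence $N\le2n+\frac32(k-n)\le1.7k+0.1n$. If $Z$ is new, the same lemma gives
$k\ge1+(N-2)(1-\lambda)$, and hence $N\le\frac32k+\frac12$. So we may assume
$\frac13<\lambda\le\frac12$.

Call a new single bin \emph{exceptional} if its level is at most $\frac12$. By
Lemma~\ref{lem:groups}(a), an exceptional bin must be $Z$, and it has level
$\lambda$. Every other new single bin has level above $1-\lambda$. This holds by
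definition if $\lambda=\frac12$, and by Lemma~\ref{lem:groups}(a) otherwise.

\paragraph{Step 2: the multiple bins.}
Let $X$ and $Y$ be the two multiple bins of least level, with $L(X)\le L(Y)$. Put
$g=\min\{\frac13,\,2L(Y)-1\}$, which is positive by Lemma~\ref{lem:groups}(a).
Every multiple bin $B\ne X$ satisfies
\begin{equation}\label{eq:g}
  L(B)\ge\frac{1+g}{2},\qquad\text{and}\qquad d(B)\le g\ \text{ if $B$ is new}.
\end{equation}
The first claim is immediate, and so is the second when $L(Y)\ge\frac23$. When
$L(Y)<\frac23$, both $X$ and $Y$ are old by Lemma~\ref{lem:groups}(c). For a new
multiple bin $B$, Lemma~\ref{lem:groups}(b) then gives
$d(B)<L(X)+L(Y)-1\le g$.

\paragraph{Step 3: weights.}
Define
\[
  r=\begin{cases}1/(1-g),&g\le\frac14,\\[2pt]2/(1+2g),&g>\frac14,\end{cases}
  \qquad
  v(x)=\tfrac12\max\bigl\{0,\;1-r+r\min\{x,g\}\bigr\},
  \qquad\beta=v(g).
\]
The function $v$ is nondecreasing, with maximum $\beta$. If $g\le\frac14$, then
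$1<r\le\frac43$ and $\beta=0$. If $g>\frac14$, then $\frac65\le r<\frac43$ and
$\beta=1-\frac34r\le\frac1{10}$. In both cases $2\beta=1-r(1-g)$. Set
\[
  A_0=1+\frac r2+\beta\in\Bigl[\frac32,\frac{17}{10}\Bigr],
  \qquad\xi=\frac72-2A_0>0 .
\]
Substitution gives
\begin{equation}\label{eq:identity}
  r\,\frac{1+g}{2}+\beta+\xi=1 .
\end{equation}
We need two inequalities for nonnegative arguments:
\begin{align}
  rx+v(x)&\le\tfrac32x, \label{eq:w1}\\
  \textstyle\sum_iv(x_i)&\le\beta
  \qquad\text{if }\textstyle\sum_ix_i\le\frac12. \label{eq:w2}
\end{align}
Both are trivial for $g\le\frac14$, so let $g>\frac14$. The function $v$ is convex
on $[0,g]$, vanishes at $0$ and is constant beyond $g$. Thus $v(x)\le\beta x/g$,
and~\eqref{eq:w1} follows from
\[
  \frac32-r-\frac\beta g=\frac{(1-3g)(1-2g)}{2g(1+2g)}\ge0 .
\]
Inequality~\eqref{eq:w2} is clear if at most one term is positive. If $p\ge2$
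terms are positive, their sum is at most
$\frac12\bigl(p(1-r)+\frac r2\bigr)\le1-\frac34r=\beta$.

An item $j$ of a multiple bin receives weight $rs_j+v(s_j)$, plus a surcharge
$\xi$ if it is a resident. The item of an exceptional bin receives weight
$\frac32\lambda$. The item of any other single bin receives weight $1$. Let $W$
be the total weight.

\paragraph{Step 4: $W\le1.7k+0.1n$.}
Put $A=\max\{\frac32,\,1+r\lambda+\beta\}$, so that $A\le A_0$. Since
$v(\lambda)=\beta$ and $\lambda>\frac13$, inequality~\eqref{eq:w1} also gives
$A\le1+\frac32\lambda$.

Consider a bin $O$ of $Q$. It contains at most one resident and, by
Lemma~\ref{lem:groups}(d), at most one item from a single bin.
\begin{itemize}
\item Suppose that $O$ contains the item of an old single bin. Its other items
are free and have total size at most $1-\lambda$. By~\eqref{eq:w1}, the weight of
$O$ is at most $1+\frac32(1-\lambda)\le\frac72-A$.
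\item Suppose that $O$ contains the item of a new single bin that is not
exceptional. Its other items have total size below $\lambda\le\frac12$.
By~\eqref{eq:w2}, the weight of $O$ without the surcharge is at most
$1+r\lambda+\beta\le A$.
\item Otherwise, each item of $O$ has weight at most $\frac32$ times its size,
apart from the surcharge. The weight of $O$ without the surcharge is at most
$\frac32\le A$.
\end{itemize}
Moreover, $A+\xi\le\frac72-A$ because $A\le A_0$. So each of the $n$ bins of $Q$
with a resident has weight at most $\frac72-A$, and each other bin has weight at
most $A$. Since $k\ge2n$,
\[
  W\le\tfrac72n+A(k-2n)\le\tfrac72n+1.7(k-2n)=1.7k+0.1n .
\]

\paragraph{Step 5: $W>N-1$.}
A single bin that is not exceptional has weight $1$.

Let $B\ne X$ consist of a resident and one free item. By~\eqref{eq:g}, its larger
item $j$ has $s_j\ge(1+g)/4\ge g$, so $v(s_j)=\beta$. By~\eqref{eq:g}
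and~\eqref{eq:identity}, the weight of $B$ is at least~$1$.

Let $B_1,\dots,B_t$ be the bins other than $X$ with at least two free items, in
the order of opening. Put $\xi_i=\xi$ if $B_i$ is old and $\xi_i=0$ otherwise.
Then
\[
  rL(B_i)+\xi_i+2v(d(B_i))\ge1 .
\]
If $d(B_i)\le g$, this follows from the definition of $v$. If $d(B_i)>g$, then
$B_i$ is old by~\eqref{eq:g}, and it follows from~\eqref{eq:g}
and~\eqref{eq:identity}. For $i<t$, property~\eqref{eq:ff} gives
$\sum_{j\in B_{i+1}}v(s_j)\ge2v(d(B_i))$. Summing over $i$ shows that these $t$
bins have total weight at least $t-2\beta$.

Finally, $X$ has weight at least $rL(X)$. If there is no exceptional bin, then
\[
  N-W\le2\beta+1-r\lambda<\tfrac15+\tfrac23<1 .
\]
If there is one, then $L(X)>1-\lambda$ by Lemma~\ref{lem:groups}(a), and
\[
  N-W\le2\beta+\bigl(1-r(1-\lambda)\bigr)+\bigl(1-\tfrac32\lambda\bigr)
  \le2\beta+\tfrac32-\tfrac23r\le\tfrac9{10}.
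\]
The second inequality uses $\lambda>\frac13$ and $r<\frac32$. The third holds
because either $\beta=0$ and $r>1$, or $\beta\le\frac1{10}$ and $r\ge\frac65$.

Steps 4 and 5 together give $N<1.7k+0.1n+1$. \qed

\end{document}
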